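# ROOT-SGD Without a Hessian: The Sharp Rate and Online Inference for Piecewise Linear Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-scaling confidence interval for ROOT-SGD can be computed without Hessians, but its theory assumes that the loss has one. We ask what happens when the loss is piecewise linear and only the population risk is smooth, as in quantile regression. With a constant step size, ROOT-SGD then converges to the true parameter with probability zero. No deterministic, non-summable step-size schedule restores the rate $1/\sqrt t$. The best possible rate is $\sqrt{\log t/t}$, and on that scale the smallest variance along an eigenvector of the population Hessian is one half of the usual sandwich variance. Step sizes $\eta/t$ attain the rate from any initialization and show that the constant is sharp. For these step sizes the random-scaling quantity has a new, explicit limit. The nominal 95% interval has asymptotic coverage 69.3% at the optimal $\eta$ and 100% at large $\eta$. Finally, a Hessian-free correction computed from the same run recovers the sandwich covariance at rate $1/\sqrt t$, with asymptotically exact confidence intervals.

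## 1 Introduction

Many statistical parameters are defined as minimizers of a convex population risk,
$$\theta^*=\arg\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E f(\theta;x).$$
In online learning, i.i.d. samples $x_1,x_2,\dots$ arrive one at a time, and the estimate is updated using a stochastic (sub)gradient $g_t(\theta)=\nabla f(\theta;x_t)$. The benchmark for accuracy is the limit law of the empirical risk minimizer, which at scale $1/\sqrt t$ is $\mathcal N(0,\Sigma_*)$ with
$$\Sigma_*=A^{-1}SA^{-1},\qquad A=\nabla^2F(\theta^*),\qquad S=\mathbb E[g_1(\theta^*)g_1(\theta^*)^T].$$

ROOT-SGD (Li et al., 2022) is a variance-reduced algorithm whose last iterate comes close to this benchmark on smooth losses. Luo, Huo and Mei (2022) developed two inference procedures for it. Their second procedure, based on random scaling, is intended for problems where the stochastic Hessian is unavailable. Its proof nevertheless requires that Hessian to exist and to have four moments.

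The most familiar reason for a Hessian to be unavailable is that the loss has kinks. In quantile regression, $F$ is smooth and $\Sigma_*$ is well defined, while the sample Hessian vanishes almost everywhere. Both ROOT-SGD and its Hessian-free interval can be run without modification. Do they still work, at least for some choice of step sizes?

We show that every non-summable schedule loses a logarithmic factor, and we find its sharp constant. We then compute the coverage of the random-scaling interval for a rate-optimal family of schedules, and we give a valid replacement.

### 1.1 Existing Results

For averaged SGD (Polyak and Juditsky, 1992), kinks do no harm. Lee et al. (2025) justify the random-scaling method of Kiefer et al. (2000) for quantile regression, and Wei et al. (2026) develop finite-sample theory for online quantile regression. The failure that we find is therefore due to the algorithm.

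For ROOT-SGD, the limit theorems of Li et al. (2022) and Luo et al. (2022) assume mean-square Lipschitz stochastic gradients, which excludes our losses. Jiang et al. (2026) prove upper bounds without that assumption for the related STORM algorithm, whose averaging weight is a tuning parameter. We know of no earlier lower bound or limit law for ROOT-SGD on piecewise linear losses.

Two other papers are close to our upper bound. Without its correction term, ROOT-SGD with step sizes $\eta/t$ is essentially the stochastic heavy ball method of Gadat et al. (2018), at the boundary of the range where they obtain the rate $1/\sqrt t$. Zhang (2016) proves $\sqrt{t/\log t}$ central limit theorems and Gaussian approximations for stochastic approximation at such boundaries, assuming almost sure convergence. The local part of our Theorem 3 is of this known type. Its new part is that the correction term, which can throw the iterate far from $\theta^*$, eventually stops acting.

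Our main result, Theorem 2, covers arbitrary schedules, with no monotonicity or regularity assumed. Its proof borrows area preservation from Hamiltonian mechanics and the controllability Gramian from linear control. The correction in Theorem 5 follows Lai and Robbins (1981) and Wei (1987), who estimate the slope of a regression function within a stochastic approximation run.

### 1.2 Overview of the ROOT-SGD Algorithm

Fix $\widehat\theta_{-1}=\widehat\theta_0\in\mathbb R^p$, set $v_0=0$, and choose deterministic step sizes $\eta_t\ge0$. For $t\ge1$, ROOT-SGD computes
$$v_t=g_t(\widehat\theta_{t-1})+\frac{t-1}{t}\big(v_{t-1}-g_t(\widehat\theta_{t-2})\big),\qquad \widehat\theta_t=\widehat\theta_{t-1}-\eta_tv_t.$$
A burn-in period $B$ means that $\eta_t=0$ for $t<B$. Put $y_t=tv_t$, $\gamma_t=\eta_t/t$ and $\Delta_t=g_t(\widehat\theta_{t-1})-g_t(\widehat\theta_{t-2})$. The algorithm becomes
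$$y_t=y_{t-1}+g_t(\widehat\theta_{t-1})+(t-1)\Delta_t,\qquad \widehat\theta_t=\widehat\theta_{t-1}-\gamma_ty_t.\tag{1}$$

For a direction $w\ne0$, the random-scaling quantity is
$$\mathcal T_t=\frac{\sqrt t\,w^T(\widehat\theta_t-\theta^*)}{\sqrt{w^TV_tw}},\qquad V_t=\frac1{t^2}\sum_{s=1}^ts^2(\widehat\theta_s-\widehat\theta_t)(\widehat\theta_s-\widehat\theta_t)^T.$$
For smooth losses and a small constant step size, Luo et al. (2022) show that $\mathcal T_t$ has a pivotal Brownian limit. Inverting $|\mathcal T_t|\le6.747$ gives a 95% interval for $w^T\theta^*$.

### 1.3 Behavior of ROOT-SGD for Two Examples

Two scalar examples explain informally why kinks matter.

**Mean Estimation.** For $f(\theta;x)=(\theta-x)^2/2$, the correction in (1) is $(t-1)\Delta_t=-\eta_{t-1}y_{t-1}$. It acts as friction at every update.

**Median Estimation.** For $f(\theta;x)=|\theta-x|/2$, the correction vanishes unless $x_t$ falls between the last two iterates. In that case it has size $t-1$. We call the event $\Delta_t\ne0$ a *crossing*. An accurate run moves so little that crossings cease, so there is no friction. Update (1) then consists of two shears of the $(\theta,y)$ plane, plus noise. Shears preserve area whatever the step size, so the accumulated noise is never damped.

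**Notations and Paper Organization.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal F_t=\sigma(x_1,\dots,x_t)$. The symbol $\lesssim$ hides constants that do not depend on time. The projection onto the eigenspace of $A$ with eigenvalue $\lambda$ is $\Pi_\lambda$, and $\lambda_{\min}$ is the smallest eigenvalue. Set $r_t=\sqrt{\log t/t}$.

Section 2 determines the rate, and Section 3 treats inference. Section 4 evaluates the limits numerically, and Section 5 concludes. All proofs are in the appendices.

## 2 A Logarithmic Lower Bound and Its Sharpness

In this section, we state our assumptions, give the lower bounds, and show that they are attained.

### 2.1 Lower Bounds

The following assumptions hold throughout, with some finite constant $L$.

**Assumption 1 (Smooth population risk).** $F$ is convex and twice continuously differentiable, $A\succ0$, and $\|\nabla^2F(\theta)-A\|\le L\|\theta-\theta^*\|$.

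**Assumption 2 (Dominated gradients).** For all $\theta$, $\mathbb Eg_t(\theta)=\nabla F(\theta)$ and $\|g_t(\theta)\|\le G_t=G(x_t)$. Moreover, $\mathbb EG_t^4<\infty$ and $S\succ0$.

**Assumption 3 (Piecewise linearity).** For all $\theta,\theta'$,
$$\mathbb E\big[(1+G_t^2)\mathbf 1\{g_t(\theta)\ne g_t(\theta')\}\big]\le L\|\theta-\theta'\|.$$

Appendix A checks these assumptions for quantile regression. We begin with the algorithm as it is used by Luo et al. (2022).

**Theorem 1 (Constant step size).** *If $\eta_t=\eta>0$ after any burn-in period, then $\mathbb P(\widehat\theta_t\to\theta^*)=0$.*

Decreasing the step size can restore convergence, but not the usual rate.

**Theorem 2 (Every schedule loses a logarithm).** *Let $\eta_t\ge0$ be any deterministic sequence with $\sum_t\eta_t=\infty$. Then one of the following holds.*

1. *The sequence $\sqrt{t/\log t}\,(\widehat\theta_t-\theta^*)$ is not bounded in probability.*
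2. *For each unit eigenvector $u$ of $A$, along some subsequence,*
$$\sqrt{t/\log t}\;u^T(\widehat\theta_t-\theta^*)\xrightarrow{d}Z+Z',$$
*where $Z\sim\mathcal N(0,\tfrac12u^T\Sigma_*u)$ and $Z'$ is independent of $Z$.*

*In particular, $\widehat\theta_t-\theta^*$ is never $o_P(\sqrt{\log t/t})$.*

The proofs of Theorems 1 and 2 are in Appendices B and C.

**Remark 1.** Summable schedules are not an alternative. By (1) and Assumption 3,
$$\mathbb E\|y_t\|\le(1+L\eta_{t-1})\mathbb E\|y_{t-1}\|+\mathbb EG_1.$$
If $\sum_t\eta_t<\infty$, the expected total distance travelled is therefore bounded independently of $\widehat\theta_0$. The algorithm is then inconsistent from distant initializations.

### 2.2 A Schedule That Attains the Bound

**Theorem 3 (Sharpness).** *Let $\eta_t=\eta/t$ after any burn-in period, with $\eta\lambda_{\min}>1/4$. Put $\Omega=(\eta A-I/4)^{1/2}$. From any initialization, almost surely only finitely many crossings occur, and*
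$$\sqrt t\,(\widehat\theta_t-\theta^*)=-\eta\,\Omega^{-1}\sum_{s=1}^t\frac{\sin(\Omega\log(t/s))}{\sqrt s}\,g_s(\theta^*)+O(1).\tag{2}$$
*Moreover,*
$$\sqrt{\frac t{\log t}}\,(\widehat\theta_t-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma_\eta),\qquad \Sigma_\eta=\sum_\lambda\frac{2\eta^2}{4\eta\lambda-1}\,\Pi_\lambda S\,\Pi_\lambda.$$

The proof is in Appendix D.

**Remark 2.** Suppose $Au=\lambda u$ and write $\kappa=\eta\lambda$. Then
$$u^T\Sigma_\eta u=\frac{2\kappa^2}{4\kappa-1}\,u^T\Sigma_*u.$$
The factor has minimum $1/2$ at $\kappa=1/2$. This choice is allowed whenever $\lambda<2\lambda_{\min}$, and in particular for $\lambda=\lambda_{\min}$. Hence the constant in Theorem 2 cannot be increased for any problem satisfying our assumptions. If $A$ is a multiple of $I$, one schedule attains it in all directions.

## 3 Hessian-free Inference and Its Asymptotic Coverage

In this section, we study confidence intervals under the schedule of Theorem 3.

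### 3.1 The Random-Scaling Interval

After rescaling, the error path converges to a random oscillation instead of a Brownian motion.

**Theorem 4 (Limit of the random-scaling quantity).** *Under the conditions of Theorem 3, let $U,U'$ be independent $\mathcal N(0,\Sigma_\eta)$ vectors and define*
$$Y(r)=\sqrt r\;w^T\big[\cos(\Omega\log r)U+\sin(\Omega\log r)U'\big].$$
*Then*
$$\mathcal T_t\xrightarrow{d}\mathcal T=\frac{Y(1)}{\sqrt{\int_0^1(Y(r)-rY(1))^2dr}}.$$
*If $Aw=\lambda w$ and $\kappa=\eta\lambda$, then, for a standard Cauchy variable $\mathcal C$,*
$$\frac1{\mathcal T^2}\overset d=\frac{7\kappa^2}{12(\kappa+6)^2}+\frac1{4\kappa+3}\left(\sqrt{\kappa-\tfrac14}\;\mathcal C+\frac{3(1-\kappa)}{\kappa+6}\right)^2.\tag{3}$$
*In that case the limit is bounded: $|\mathcal T|\le\sqrt{12/7}\,(1+6/\kappa)$.*

The limit depends on the unknown curvature, so $\mathcal T_t$ is no longer asymptotically pivotal.

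### 3.2 A Corrected Estimator

The oscillation also carries information about $A$. We regress the observed gradients on the iterates and solve for the zero of the fitted function. Abbreviate $g_s=g_s(\widehat\theta_{s-1})$, and let $\bar\theta_t$ and $\bar g_t$ be the averages of $\widehat\theta_{s-1}$ and $g_s$ over $1\le s\le t$. Define
$$H_t=\sum_{s=1}^t(\widehat\theta_{s-1}-\bar\theta_t)(\widehat\theta_{s-1}-\bar\theta_t)^T,\qquad \widehat A_t=\sum_{s=1}^tg_s(\widehat\theta_{s-1}-\bar\theta_t)^TH_t^{-1},$$
$$\widetilde\theta_t=\bar\theta_t-\widehat A_t^{-1}\bar g_t,\qquad \widetilde\Sigma_t=\widehat A_t^{-1}\Big(\frac1t\sum_{s=1}^tg_sg_s^T\Big)\widehat A_t^{-T}.$$
The sums can be updated online in $O(p^2)$ operations per sample.

**Theorem 5 (Asymptotically exact inference).** *Under the conditions of Theorem 3, the inverses above exist with probability tending to one, and*
$$\widehat A_t-A=O_P(1/\log t),\qquad \widetilde\Sigma_t\xrightarrow{p}\Sigma_*,\qquad \sqrt t\,(\widetilde\theta_t-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma_*).$$
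*Hence $w^T\widetilde\theta_t\pm z_{1-q/2}(w^T\widetilde\Sigma_tw/t)^{1/2}$ has asymptotic coverage $1-q$.*

The proofs of Theorems 4 and 5 are in Appendix E.

## 4 Numeric Illustration

The table evaluates Remark 2 and formula (3), without simulation. It applies to every one-dimensional problem satisfying our assumptions and to every eigenvector of $A$ under the conditions of Theorem 3.

| $\kappa=\eta\lambda$ | Variance factor $2\kappa^2/(4\kappa-1)$ | Upper bound on $\lvert\mathcal T\rvert$ | Limiting coverage of the 95% random-scaling interval |
|---|---|---|---|
| 1/3 | 0.667 | 24.88 | 0.661 |
| 1/2 | 0.500 | 17.02 | 0.693 |
| 1 | 0.667 | 9.17 | 0.811 |
| 3/2 | 0.900 | 6.55 | 1 |

For example, at $\kappa=1/2$ formula (3) reads $\mathcal T^{-2}\overset d=7/2028+(\mathcal C+6/13)^2/20$. The limiting coverage equals one for all $\kappa\ge1.45$.

## 5 Discussion and Future Direction

ROOT-SGD never evaluates a sample Hessian, but its $1/\sqrt t$ accuracy depends on the curvature of the individual losses. For piecewise linear losses the best rate is $\sqrt{\log t/t}$. The information lost by the last iterate can still be recovered from the run.

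Theorem 2 concerns a single deterministic schedule. It does not cover data-dependent step sizes, restarts, or schedules retuned for each horizon. The error bound for $\widehat A_t$ decays only logarithmically, so Theorem 5 may need very large samples, and averaged SGD remains the practical choice for these losses. A natural next problem is the ridge-penalized hinge loss, where only part of the population curvature appears in the sample Hessians.

## References

Gadat, S., Panloup, F., and Saadane, S. (2018). Stochastic heavy ball. *Electronic Journal of Statistics*, 12. arXiv:1609.04228.

Jiang, W., Wang, Y., Yang, W., Yan, R., Zhang, L., and Li, Z. (2026). Convergence analysis of STORM under different geometries. arXiv:2610.01599.

Kiefer, N. M., Vogelsang, T. J., and Bunzel, H. (2000). Simple robust testing of regression hypotheses. *Econometrica*, 68, 695–714.

Lai, T. L. and Robbins, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 56.

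Lee, S., Liao, Y., Seo, M. H., and Shin, Y. (2025). Fast inference for quantile regression with tens of millions of observations. *Journal of Econometrics*.

Li, C. J., Mou, W., Wainwright, M., and Jordan, M. (2022). ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *Conference on Learning Theory*, 909–981.

Luo, Y., Huo, X., and Mei, Y. (2022). Covariance estimators for the ROOT-SGD algorithm in online learning. arXiv:2212.01259.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 838–855.

Wei, C. Z. (1987). Multivariate adaptive stochastic approximation. *Annals of Statistics*, 15.

Wei, Z., Li, J., Wang, L., and Wu, W. B. (2026). Finite-sample distribution theory and efficient large-scale inference for online quantile regression. arXiv:2610.05869.

Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Annals of Applied Probability*, 26. arXiv:1602.05708.

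## Appendix A: Checking the Assumptions, and Basic Consequences

**Quantile regression.** Let $x=(a,b)$, $\tau\in(0,1)$ and $\nabla f(\theta;x)=a(\mathbf 1\{b\le a^T\theta\}-\tau)$. Suppose that $\mathbb E\|a\|^4<\infty$, and that the conditional density $\pi(\cdot\mid a)$ of $b$ is bounded and Lipschitz, uniformly in $a$. Then $\nabla^2F(\theta)=\mathbb E[\pi(a^T\theta\mid a)aa^T]$ is Lipschitz, so Assumption 1 holds if $A\succ0$. Assumption 2 holds with $G=\|a\|$, since $S\succeq\min(\tau,1-\tau)^2\,\mathbb Eaa^T\succ0$. Given $a$, the gradients at $\theta$ and $\theta'$ differ with probability at most $(\sup\pi)\|a\|\|\theta-\theta'\|$. This gives Assumption 3.

**Conventions for the proofs.** We translate so that $\theta^*=0$ and write $\theta_t=\widehat\theta_t$. Assumption 3 gives
$$\mathbb E\|g_t(\theta)-g_t(\theta')\|\le L\|\theta-\theta'\|,\qquad \mathbb E\|g_t(\theta)-g_t(\theta')\|^2\le4L\|\theta-\theta'\|.$$
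Thus $\nabla F$ is $L$-Lipschitz, and it is bounded by Assumption 2. Assumption 1 and the monotonicity of $\nabla F$ along rays give
$$\langle\theta,\nabla F(\theta)\rangle\gtrsim\min(\|\theta\|^2,\|\theta\|).\tag{4}$$

At an $\mathcal F_{t-1}$-measurable point $\vartheta$, we decompose
$$e_t:=g_t(\vartheta)-A\vartheta=\xi_t+\zeta_t+R_t,\qquad \xi_t=g_t(0),\quad R_t=\nabla F(\vartheta)-A\vartheta.$$
Here $\zeta_t$ is a martingale difference, and
$$\mathbb E[\|\zeta_t\|^2\mid\mathcal F_{t-1}]\le4L\|\vartheta\|,\qquad \|R_t\|\le L\|\vartheta\|^2.\tag{5}$$
The martingale differences $d_t=\xi_t+\zeta_t=g_t(\vartheta)-\nabla F(\vartheta)$ have uniformly bounded conditional fourth moments.

## Appendix B: Proof for Theorem 1

Take $\theta,\theta'$ in a small ball around $0$. Put $\delta=\|\theta-\theta'\|$, $\Delta=g_1(\theta)-g_1(\theta')$ and $c=\lambda_{\min}/(4L)$. Splitting according to whether $\|\Delta\|\le c$, we get
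$$\lambda_{\min}\delta/2\le\mathbb E\|\Delta\|\le cL\delta+\sqrt{4L\delta\,\mathbb P(\|\Delta\|>c)}.$$
Therefore $\mathbb P(\|\Delta\|>c)\gtrsim\delta$.

We now argue almost surely on the event $\{\theta_t\to0\}$. There $v_t=(\theta_{t-1}-\theta_t)/\eta\to0$. Since $G_t/t\to0$, dividing (1) by $t$ gives $\Delta_t\to0$. By the conditional Borel–Cantelli lemma and the preceding bound, $\sum_t\|\theta_t-\theta_{t-1}\|<\infty$. Equivalently, $\sum_t\|y_t\|/t<\infty$.

The same lemma and Assumption 3 now show that only finitely many crossings occur. Eventually $g_t(\theta_{t-1})=y_t-y_{t-1}$, so
$$\sum_t t^{-1}\min(\|g_t(\theta_{t-1})\|,1)<\infty.$$
The conditional mean of this minimum is at least $\mathbb E\min(\|\xi_1\|,1)-L\|\theta_{t-1}\|$, which has a positive limit. A series of bounded nonnegative adapted terms diverges almost surely on the event that the series of conditional means diverges. Hence $\{\theta_t\to0\}$ is a null event. ∎

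## Appendix C: Ancillary Lemmas and Proof for Theorem 2

### C.1 Lemmas

The *free path from time $n$* agrees with ROOT-SGD up to time $n$. Afterwards it uses the same samples and omits the correction:
$$y_t^\circ=y_{t-1}^\circ+g_t(\theta_{t-1}^\circ),\qquad \theta_t^\circ=\theta_{t-1}^\circ-\gamma_ty_t^\circ.$$
Write $\mathrm{Len}_t=\sum_{n\le s<t}\|\theta_s^\circ-\theta_{s-1}^\circ\|$.

**Lemma 1 (Coupling).** *For $t>n$ and $\delta>0$, $\mathbb P(\theta_t\ne\theta_t^\circ,\ \mathrm{Len}_t\le\delta)\le L\delta$.*

*Proof.* On this event, the free path has a crossing at some $s>n$ with $\mathrm{Len}_s\le\delta$. Since $\mathrm{Len}_s$ is $\mathcal F_{s-1}$-measurable, the expected number of such $s$ is at most
$$L\,\mathbb E\sum_{s>n}\mathbf 1\{\mathrm{Len}_s\le\delta\}\|\theta_{s-1}^\circ-\theta_{s-2}^\circ\|\le L\delta.\qquad∎$$

In an orthonormal eigenbasis of $A$, each coordinate of the free path solves
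$$\beta_t=\beta_{t-1}+\lambda\alpha_{t-1}+e_t,\qquad \alpha_t=\alpha_{t-1}-\gamma_t\beta_t,\tag{6}$$
where the input is the corresponding coordinate of $e_t$. Starting from $\alpha_n=\beta_n=0$ with arbitrary inputs, write
$$\alpha_t=\sum_{n<s\le t}\phi_{t,s}e_s,\qquad \beta_t=\sum_{n<s\le t}\psi_{t,s}e_s.$$
Define the deterministic quantities
$$P_t=\sum_s\phi_{t,s}^2,\quad Q_t=\sum_s\psi_{t,s}^2,\quad C_t=\sum_s\phi_{t,s}\psi_{t,s},\quad D_t=P_tQ_t-C_t^2.$$

**Lemma 2 (The linear system).**

*(a) We have*
$$D_t=\sum_{n\le s<t}P_s,\qquad \sum_{n<s\le t}\gamma_sQ_s=\lambda D_t-C_t,\qquad \sqrt{Q_t}\le\sqrt t+\lambda\sum_{n\le s<t}\sqrt{P_s}.$$

*(b) Suppose $D_s>0$. Start (6) from $(\alpha,\beta)$ at time $s$, with no further input. Then $\alpha_t^2\le KP_t$ and $\beta_t^2\le KQ_t$ for $t\ge s$, where*
$$K=\frac{Q_s\alpha^2-2C_s\alpha\beta+P_s\beta^2}{D_s}\le\frac{2(Q_s\alpha^2+P_s\beta^2)}{D_s}.$$
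*In particular, $\phi_{t,s}^2\le P_tP_{s-1}/D_s$.*

*(c) If $D_s>0$ for some $s$, then $\limsup_tP_t/r_t^2\ge1/(2\lambda^2)$.*

*Proof.* (a) Regard $P_t,Q_t,C_t$ as the variances and covariance produced by independent unit-variance inputs. The two shears in (6) preserve the determinant of the covariance matrix. Adding the input to $\beta$ increases that determinant by $P_{t-1}$. Also $C_t=C_{t-1}+\lambda P_{t-1}-\gamma_tQ_t$. Summation proves both identities. The inequality is Minkowski's inequality applied to $\beta_t=\sum_{s\le t}e_s+\lambda\sum_{s<t}\alpha_s$.

(b) The minimum-norm input on $(n,s]$ that steers zero to $(\alpha,\beta)$ has squared norm $K$. Extend it by zero and apply the Cauchy–Schwarz inequality. A unit input at time $s$ produces the state $(-\gamma_s,1)$. For this state, the numerator of $K$ is $\operatorname{Var}(\alpha_s+\gamma_s\beta_s)=P_{s-1}$.

(c) Suppose that $P_t\le k\log t/t$ for all large $t$. We have
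$$Q_{t+1}=Q_t+2\lambda C_t+\lambda^2P_t+1.$$
The identity $P_tQ_t=C_t^2+D_t$ gives $2|C_t|/Q_t\le P_t/\sqrt{D_t}$ and $1/Q_t\le P_t/D_t$. Since $D_{t+1}=D_t+P_t$ and $D_t$ is eventually bounded away from zero,
$$\log\frac{Q_{t+1}}{Q_t}\le\frac{\lambda P_t}{\sqrt{D_t}}+\frac{(1+\lambda^2P_t)P_t}{D_t}=2\lambda\big(\sqrt{D_{t+1}}-\sqrt{D_t}\big)+\log\frac{D_{t+1}}{D_t}+O(P_t^2).$$
The errors are summable. Summing and using $1/P_t\le Q_t/D_t$, we obtain
$$\log(1/P_t)\le2\lambda\sqrt{D_t}+O(1).$$
The left side is at least $(1-o(1))\log t$, while (a) gives $D_t\le\frac k2\log^2t+O(1)$. Hence $1\le2\lambda\sqrt{k/2}$. ∎

### C.2 Proof for Theorem 2

Assume that
$$\theta_t=O_P(r_t).\tag{7}$$
We must prove the second alternative. We find arbitrarily late windows on which the state is controlled, extend that control to all later times, and apply Lemma 2(c).

**Step 1: Choice of a window.** By (7) and Assumption 3, $y_t=y_{t-1}+\xi_t$ with probability tending to one. Hence $\gamma_t(y_{t-1}+\xi_t)=O_P(r_t)$. The same holds with $\xi_t$ replaced by an independent copy $\xi_t'$. Subtracting gives $\gamma_t(\xi_t-\xi_t')=O_P(r_t)$, so $\gamma_t=O(r_t)$.

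Since $\sum_t\eta_t=\infty$, infinitely many powers of two $N$ satisfy $\sum_{N<t\le2N}\eta_t\ge\ell^{-2}$, where $\ell=\log N$. All limits below are along these $N$, and implicit constants do not depend on $N$.

For an interval $I$, let $\Gamma(I)=\sum_{t\in I}\gamma_t$. Call $I=(i,i+h]$, with integer endpoints, *admissible* if
$$h\,\Gamma(I)\ge\ell^{-3}\qquad\text{and}\qquad(i-2h,i+3h]\subset(N/2,3N].$$
For large $N$, one of the four quarters of $(N,2N]$ is admissible. Take a shortest admissible $I$. The bound $\gamma_t=O(r_t)$ implies $N^{1/5}\le h\le N$.

Put $n=i-h$, $m=i+2h$ and $\Gamma=\Gamma((n,m])$. Every subinterval of $(n,m]$ of length $\lfloor h/2\rfloor$ satisfies the containment condition, so by minimality it violates the other condition. Nine such subintervals cover $(n,m]$. Therefore
$$\ell^{-3}\le h\,\Gamma(I)\le h\Gamma\le27\ell^{-3}.\tag{8}$$
From now on, the free path and the linear systems start at this $n$.

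**Step 2: The state in the window.** Let $M=\max_{n\le t\le m}\|y_t^\circ-y_n\|$. Doob's inequality and $\|\nabla F(\theta)\|\le L\|\theta\|$ give
$$M\le O_P(\sqrt h)+3hL\big(\|\theta_n\|+\Gamma\|y_n\|+\Gamma M\big).$$
Here $h\|\theta_n\|=O_P(\sqrt{h\ell})$ and $h\Gamma\to0$. Put $K_0=\ell^5\sqrt h$. With probability tending to one,
$$M\le(K_0+\|y_n\|)/4.\tag{9}$$

We claim that $\mathbb P(\|y_n\|\ge K_0)\to0$. Fix a deterministic level $K\ge K_0$. Let $t$ be the first time with $K\,\Gamma((n,t])\ge\ell r_N$. Then $t\le m$, because $K_0\Gamma\ge\ell^2/\sqrt h\ge\ell r_N$. If (9) holds and $K\le\|y_n\|<N^{1/4}K$, then $M\le\|y_n\|/2$, and so
$$\|\theta_t^\circ-\theta_n\|\ge\tfrac12\ell r_N,\qquad \mathrm{Len}_t\le\|\theta_n-\theta_{n-1}\|+\tfrac32N^{1/4}\ell r_N=o_P(1).$$
By Lemma 1, we may replace $\theta_t^\circ$ with $\theta_t$ outside an event of probability $o(1)$. Since $t$ is deterministic, (7) gives
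$$\mathbb P(K\le\|y_n\|<N^{1/4}K)\to0.$$
Apply this with $K=N^{j/4}K_0$ for $j=0,\dots,8$. Larger values of $\|y_n\|$ are excluded by Markov's inequality, because (1) gives $\mathbb E\|y_n\|\le n^2\mathbb EG_1$. This proves the claim.

By (7)–(9), there is thus an event $\mathcal G$, with probability tending to one, on which
$$\max_{n\le t\le m}\|y_t^\circ\|\lesssim\ell^5\sqrt h,\qquad \max_{n\le t\le m}\|\theta_t^\circ\|+\mathrm{Len}_{m+1}\lesssim\ell^2/\sqrt h.\tag{10}$$

We also need bounds on the linear systems in the window. By (6),
$$\phi_{t,s}=-\sum_{s\le k\le t}\gamma_k\psi_{k,s},\qquad \psi_{t,s}=1+\lambda\sum_{s\le k<t}\phi_{k,s}.$$
As $h\Gamma\to0$, these equations give $1/2\le\psi_{t,s}\le2$ and $|\phi_{t,s}|\le2\Gamma$ for $n<s\le t\le m$. They also give $|\phi_{t,s}|\ge\Gamma(I)/2$ for the $h^2$ pairs with $n<s\le i$ and $i+h\le t<m$. Hence, in every coordinate,
$$P_m\lesssim1/h,\qquad Q_m\lesssim h,\qquad D_m\ge\ell^{-6}/4.\tag{11}$$

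**Step 3: Extension beyond the window.** Let $T\le\infty$ be the first $t>n$ at which $P_t>(\log t)^2/t$ in some coordinate. This time is deterministic. We show that
$$\mathrm{Len}_T+\sum_{n\le t<T}\|\theta_t^\circ\|^4\xrightarrow{p}0.\tag{12}$$
The terms with $t\le m$ are handled by (10) and $h\ge N^{1/5}$.

For $m<t<T$, Lemma 2(a) and (11) give, in every coordinate,
$$\frac t{\log^8t}\lesssim\frac{D_m}{P_t}\le Q_t\lesssim t\log^2t,\qquad \sum_{n<s\le t}\gamma_sQ_s\le\lambda D_t+\sqrt{P_tQ_t}\lesssim\log^3t.$$
Summing over dyadic blocks yields
$$\sum_{m<t<T}\gamma_t\sqrt{Q_t}\lesssim\ell^7/\sqrt N.\tag{13}$$

Let $\sigma$ be the first $t\ge m$ with $\sum_{m\le s\le t}\|\theta_s^\circ\|^4>1$. For $m<t\le\sigma$, split each coordinate of $\theta_t^\circ$ into three parts.

- The evolution of the state at time $m$ is $O(\ell^8\sqrt{P_t})$ on $\mathcal G$, by (10), (11) and Lemma 2(b).
- The response to the inputs $R_s$, $s>m$, is at most $L\sqrt{P_t}$, by (5) and Cauchy–Schwarz.
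- The response to the inputs $d_s$, $s>m$, has $L^4$ norm $O(\sqrt{P_t})$, by Burkholder's inequality.

The same bounds hold for $y_t^\circ$ with $Q_t$ in place of $P_t$. Together with (13), they imply
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{m<t<T,\ t\le\sigma}\big(\|\theta_t^\circ\|^4+\gamma_t\|y_t^\circ\|\big)\Big]\lesssim\frac{\ell^{36}}N+\frac{\ell^{15}}{\sqrt N}\to0.$$
It follows that $\mathbb P(\sigma<T)\to0$, and then that (12) holds.

**Step 4: The Gaussian component.** Fix a basis eigenvector $u$, with eigenvalue $\lambda$. Take any finite deterministic $t=t_N\in(n,T]$ with $P_t>0$. By (12) and Lemma 1, $\theta_t=\theta_t^\circ$ with probability tending to one.

By (5) and (12), the response to all the inputs $R_s$, $s>n$, is $o_P(\sqrt{P_t})$. The response to the $\zeta_s$ is a martingale sum with conditional variance at most $4LP_t\max_{n\le s<t}\|\theta_s^\circ\|$, so it is also $o_P(\sqrt{P_t})$. Thus
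$$u^T\theta_t=\mu_N+\sqrt{P_t}\,\big(X_N+o_P(1)\big),\qquad X_N=\frac1{\sqrt{P_t}}\sum_{n<s\le t}\phi_{t,s}u^T\xi_s.\tag{14}$$
The term $\mu_N$ is $\mathcal F_n$-measurable and hence independent of $X_N$. The variable $X_N$ has variance $u^TSu>0$ and a bounded fourth moment.

The ratio $P_t/r_t^2$ must stay bounded. Otherwise (7) and (14) would give $\mu_N/\sqrt{P_t}+X_N\to0$ in probability along a subsequence. Then $X_N-X_N'\to0$ in probability for an independent copy $X_N'$, contradicting the two moment bounds. If $T$ were finite for infinitely many $N$, the choice $t=T$ would violate this boundedness in some coordinate. Therefore $T=\infty$ for all large $N$.

By Lemma 2(c), we can now choose $t=t_N>m$ with
$$P_t\ge(1-1/\ell)\,r_t^2/(2\lambda^2).$$
For $s\le m$, apply Lemma 2(b) at time $m$ to the state $(\phi_{m,s},\psi_{m,s})$. This gives $\phi_{t,s}^2/P_t\lesssim\ell^6/h$. For $s>m$, the same lemma gives $\phi_{t,s}^2/P_t\le P_{s-1}/D_m\lesssim\ell^8/N$. The largest weight in $X_N$ thus tends to zero, and Lindeberg's theorem gives $X_N\xrightarrow{d}\mathcal N(0,u^TSu)$.

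Finally, $\mu_N/r_t$ is tight by (7) and (14). Pass to a subsequence along which it converges in law and $P_t/r_t^2\to k\ge1/(2\lambda^2)$. The limit of $u^T\theta_t/r_t$ then has an independent $\mathcal N(0,k\,u^TSu)$ summand. Since $u^T\Sigma_*u=u^TSu/\lambda^2$, the theorem follows. ∎

## Appendix D: A Preliminary Result and Proof for Theorem 3

### D.1 Crossings Eventually Stop

**Proposition 1.** *Let $\eta_t=\eta/t$ after a burn-in period, with $\eta>0$. Almost surely, $\theta_t\to0$ and only finitely many crossings occur.*

*Proof.* We first show that the state returns to a bounded set. Put $z_t=v_t-\nabla F(\theta_{t-1})$. By (1), $tz_t=\sum_{s\le t}k_s$, where
$$k_s=d_s+(s-1)\big(\Delta_s-\mathbb E[\Delta_s\mid\mathcal F_{s-1}]\big)$$
are martingale differences. As $\nabla F$ is bounded, for $s\ge2$ we have
$$\mathbb E\|k_s\|^2\lesssim1+s\,\mathbb E\|v_{s-1}\|\lesssim s\big(1+\mathbb E\|z_{s-1}\|\big).$$
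The finite numbers $a_t=\max_{s\le t}\mathbb E\|z_s\|^2$ therefore satisfy $a_t\lesssim1+\sqrt{a_t}$. They are bounded, and so $\mathbb E\|v_t\|^2\lesssim1$ and $\mathbb E\|k_t\|^2\lesssim t$.

Let $c_t=\sum_{s>t}s^{-2}\le1/t$ and $w_t=\theta_t-\eta c_ttz_t$. For $t>B$,
$$w_t-w_{t-1}=-\frac\eta t\nabla F(\theta_{t-1})-\eta c_{t-1}k_t.$$
Consequently,
$$\mathbb E\|w_t\|^2\le\mathbb E\|w_{t-1}\|^2-\frac{2\eta}t\,\mathbb E\langle\theta_{t-1},\nabla F(\theta_{t-1})\rangle+O(1/t).$$
By (4) and $\sum_t1/t=\infty$, we get $\liminf_t\mathbb E\|\theta_t\|<\infty$. Fatou's lemma gives
$$\liminf_t(\|\theta_t\|+\|v_t\|)<\infty\quad\text{almost surely}.\tag{15}$$

Next we show that each late return has a fixed chance of being followed by no crossing. We use the heavy-ball energy
$$\mathcal E(\theta,v)=2(F(\theta)-F(0))+\frac\eta2\|v\|^2+\frac1{2\eta}\|\theta-\eta v\|^2.$$
It is comparable to $\|\theta\|^2+\|v\|^2$ and has a Lipschitz gradient. Its derivative along the vector field $(-\eta v,\nabla F(\theta)-v)$ is $-\eta\|v\|^2-\langle\theta,\nabla F(\theta)\rangle$. Fix $\rho>1$. By (4), this derivative is at most $-2b\,\mathcal E$ on $\{\mathcal E\le\rho\}$, for some $b\in(0,1/4]$. Constants below may depend on $\rho$.

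Start a free path at $n>B$, on the event $\mathcal E(\theta_n,v_n)\le\rho-1$. With $v_t^\circ=y_t^\circ/t$, it satisfies
$$v_t^\circ-v_{t-1}^\circ=\frac{g_t(\theta_{t-1}^\circ)-v_{t-1}^\circ}t,\qquad \theta_t^\circ-\theta_{t-1}^\circ=-\frac{\eta v_t^\circ}t.$$
Write $\mathcal E_t=\mathcal E(\theta_t^\circ,v_t^\circ)$, and let $\sigma$ be the first $t>n$ with $\mathcal E_t>\rho(n/t)^b$. For $n<t\le\sigma$, Taylor's formula gives
$$\mathcal E_t\le(1-2b/t)\mathcal E_{t-1}+\chi_t/t+O\big((1+G_t^2)/t^2\big),$$
where the $\chi_t$ are martingale differences with bounded conditional variances.

Multiply by $(t/n)^b$, use $1-2b/t\le(1-1/t)^b$, and sum. By Doob's inequality, the supremum of the accumulated error terms has conditional expectation $O(n^{-1/2})$. Hence $\mathbb P(\sigma<\infty\mid\mathcal F_n)=O(n^{-1/2})$.

For $n<t\le\sigma$, the conditional probability $p_t$ of a crossing on the free path satisfies
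$$p_t\le L\eta\|v_{t-1}^\circ\|/(t-1)\lesssim t^{-1}(n/t)^{b/2}.$$
For large $n$, each $p_t$ is at most $1/2$, and their sum is at most a constant $K$. The product
$$\prod_{n<s\le t\wedge\sigma}\frac{\mathbf 1\{\text{no crossing at }s\}}{1-p_s}$$
is a martingale with mean one, bounded by $e^{2K}$. Thus no crossing occurs through time $\sigma$ with conditional probability at least $e^{-2K}$.

For large $n$, with conditional probability at least $e^{-2K}/2$, we therefore have $\sigma=\infty$ and no crossing after $n$. On that event ROOT-SGD equals the free path and converges to zero. By (15), almost surely such starting times occur infinitely often for some integer $\rho$. Lévy's zero–one law completes the proof. ∎

### D.2 Proof for Theorem 3

Define
$$J=\begin{pmatrix}I/2&-\eta I\\A&-I/2\end{pmatrix},\qquad X_t=\sqrt t\begin{pmatrix}\theta_t\\v_t\end{pmatrix},\qquad Z_t=t^{-J}X_t.$$
Since $J^2=-\operatorname{diag}(\Omega^2,\Omega^2)$, the matrices $r^J=e^{J\log r}$ are bounded uniformly over $r>0$. Their upper right block is $-\eta\Omega^{-1}\sin(\Omega\log r)$.

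After the last crossing, (1) gives
$$X_t=\big(I+J/t+O(t^{-2})\big)X_{t-1}+t^{-1/2}\begin{pmatrix}-\eta e_t/t\\e_t\end{pmatrix}.$$
It follows that
$$Z_t-Z_{t-1}=t^{-1/2}\,t^{-J}\begin{pmatrix}0\\\xi_t+\zeta_t+R_t\end{pmatrix}+O(t^{-2}\|Z_{t-1}\|)+O(t^{-3/2}\|e_t\|).$$

The following statements hold almost surely. The last term is summable. The partial sums of the terms involving $\xi_t+\zeta_t$ are $O(\log t)$, by the martingale strong law. Also $t^{-1/2}\|R_t\|=o(1/t)\|Z_{t-1}\|$, by (5) and Proposition 1. Gronwall's inequality gives $\|Z_t\|=O(t^\varepsilon)$, and so
$$\|\theta_t\|=O(t^{-1/2+\varepsilon})\quad\text{for every }\varepsilon>0.\tag{16}$$
By (5) and (16), the terms involving $R_t$ and $Z_{t-1}$ are summable. The martingale formed from the $\zeta_t$ terms converges, because its conditional variances are summable. Multiplying by $t^J$ proves (2).

We rewrite (2) as
$$\sqrt t\,\theta_t=\operatorname{Im}\big(t^{\mathrm i\Omega}\mathcal M_t\big)+O(1),\qquad \mathcal M_t=-\eta\Omega^{-1}\sum_{s\le t}s^{-1/2}s^{-\mathrm i\Omega}\xi_s.\tag{17}$$
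For real $\omega\ne0$, $\sum_{s\le t}s^{-1+\mathrm i\omega}=O(1)$. Hence
$$\mathbb E\,\mathcal M_t\overline{\mathcal M}_t^{\,T}=2\Sigma_\eta\log t+O(1),\qquad \mathbb E\,\mathcal M_t\mathcal M_t^T=O(1).$$
The summands are independent and their fourth moments are summable. The functional central limit theorem gives
$$\big(\mathcal M_{\lfloor t^q\rfloor}/\sqrt{\log t}\big)_{0\le q\le1}\xrightarrow{d}W'+\mathrm iW,\tag{18}$$
where $W,W'$ are independent Brownian motions with covariance $\Sigma_\eta$. The law of $W'(1)+\mathrm iW(1)$ is invariant under all unitary matrices that commute with $\Sigma_\eta$. These form a compact group containing every $t^{\mathrm i\Omega}$. Therefore
$$t^{\mathrm i\Omega}\mathcal M_t/\sqrt{\log t}\xrightarrow{d}U'+\mathrm iU,\tag{19}$$
with $U,U'$ as in Theorem 4. Taking imaginary parts completes the proof. ∎

## Appendix E: Proofs for Theorems 4 and 5

### E.1 Proof for Theorem 4

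Put $Y_{t,s}=s\,w^T\theta_s/\sqrt{t\log t}$. Then
$$\mathcal T_t=Y_{t,t}\Big/\Big(\frac1t\sum_{s\le t}\big(Y_{t,s}-\tfrac stY_{t,t}\big)^2\Big)^{1/2}.$$
We have $t^{-1}\sum_{s\le t}\mathbb E\|\mathcal M_t-\mathcal M_s\|^2\lesssim t^{-1}\sum_{s\le t}\log(t/s)\le1$. By (17), we may therefore replace $Y_{t,s}$ with
$$\sqrt{s/t}\;w^T\operatorname{Im}\big((s/t)^{\mathrm i\Omega}\,t^{\mathrm i\Omega}\mathcal M_t\big)/\sqrt{\log t}.$$
The error is $o_P(1)$, both at $s=t$ and in root mean square over $s$. By (19) and the convergence of Riemann sums, the numerator and denominator converge jointly to those of $\mathcal T$.

The limiting denominator is positive almost surely. If it vanished, $Y(r)/\sqrt r$ would be a trigonometric polynomial in $\log r$ tending to zero as $r\downarrow0$. It would then vanish identically, whereas $Y(1)\ne0$ almost surely. This proves the first claim.

Now let $Aw=\lambda w$ and $\omega^2=\kappa-1/4$. The ratio $\mathcal C=-w^TU'/w^TU$ is standard Cauchy. Substituting $r=e^{-q}$ gives
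$$\mathcal T^{-2}=\int_0^\infty\big(e^{-q/2}\cos\omega q-e^{-q}+\mathcal Ce^{-q/2}\sin\omega q\big)^2e^{-q}dq.$$
Using $\int_0^\infty e^{-(c-\mathrm i\nu)q}dq=(c+\mathrm i\nu)/(c^2+\nu^2)$, we find
$$\mathcal T^{-2}=\Big(\frac7{12}+\frac1{4\kappa+3}-\frac5{\kappa+6}\Big)+2\omega\,\mathcal C\Big(\frac1{4\kappa+3}-\frac1{\kappa+6}\Big)+\frac{\omega^2\mathcal C^2}{4\kappa+3}.$$
Completing the square gives (3). ∎

### E.2 Proof for Theorem 5

By (17), $\bar\theta_t=O_P(r_t)$ and $\sum_{s<t}\|\theta_s\|^2=O_P(\log^2t)$. Using (17) again and substituting $s=t^q$,
$$\frac{H_t}{\log^2t}=\int_0^1\operatorname{Im}z_t(q)\,\operatorname{Im}z_t(q)^Tdq+o_P(1),\qquad z_t(q)=e^{\mathrm iq\Omega\log t}\,\frac{\mathcal M_{\lfloor t^q\rfloor}}{\sqrt{\log t}}.$$
Note that $\operatorname{Im}z\,\operatorname{Im}z^T=\frac12\operatorname{Re}(z\bar z^T-zz^T)$. Take an almost sure representation of (18). The Riemann–Lebesgue lemma removes the term $zz^T$ and all blocks that connect distinct eigenvalues. Hence
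$$\frac{H_t}{\log^2t}\xrightarrow{d}\frac12\sum_\lambda\int_0^1\Pi_\lambda\big(WW^T+W'W'^T\big)\Pi_\lambda\,dq.$$
This limit is almost surely positive definite, since $\Sigma_\eta\succ0$. Thus $H_t^{-1}=O_P(\log^{-2}t)$.

By (5) and (16), $\sum_{s\le t}e_s=\sum_{s\le t}\xi_s+o_P(\sqrt t)$ and $\sum_s\|R_s\|\|\theta_{s-1}\|<\infty$. The martingale $\sum_{s\le t}d_s\theta_{s-1}^T$ has conditional variance $O_P(\log^2t)$. Therefore
$$\widehat A_t-A=\sum_{s\le t}e_s(\theta_{s-1}-\bar\theta_t)^TH_t^{-1}=O_P(1/\log t).$$
Since $\bar g_t=A\bar\theta_t+t^{-1}\sum_{s\le t}e_s$,
$$\sqrt t\,\widetilde\theta_t=\widehat A_t^{-1}\Big(\sqrt t\,(\widehat A_t-A)\bar\theta_t-\frac1{\sqrt t}\sum_{s\le t}e_s\Big)=-\frac{A^{-1}}{\sqrt t}\sum_{s\le t}\xi_s+o_P(1).$$
This proves the normal limit.

Finally, Assumption 3 gives $\mathbb E[\|g_sg_s^T-\xi_s\xi_s^T\|\mid\mathcal F_{s-1}]\le2L\|\theta_{s-1}\|\to0$. Together with the law of large numbers, this yields $t^{-1}\sum_{s\le t}g_sg_s^T\xrightarrow{p}S$. Hence $\widetilde\Sigma_t\xrightarrow{p}\Sigma_*$, and the coverage statement follows from Slutsky's theorem. ∎
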